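# Memory Limits of Likelihood Surrogates for Poisson Subspace Tracking

Claude

*Autonomous unpublished manuscript*

***Abstract*—Online subspace estimation from count data relies on a short summary of the Poisson log-likelihood. For $N$ channels, subspace dimension $K$ and rates in $[a,b]$, Wang and Chi store $O(NK)$ numbers and bracket the log-likelihood within a constant gap $T$ per count. We determine the memory needed to narrow this gap on worst-case streams, simultaneously for all candidate subspaces, when $a$, $b$ and the gap are fixed and $K$ grows. Every gap below $T$ requires $\Omega(NK^{1+1/\lceil\log(b/a)\rceil})$ bits, so $T$ is optimal for nearly linear memory. When $\log(b/a)$ is an integer, this exponent is exact for gaps just below $T$. More generally, there are thresholds $0=T_1\le T_2\le\cdots$, reaching $T$ after finitely many steps, such that a gap strictly between $T_h$ and $T_{h+1}$ costs $NK^{1+1/h}$ bits, up to a factor polynomial in the word length. The upper bounds are attained in one pass, and the lower bounds apply to arbitrary randomized summaries.**

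***Index Terms*—Poisson data, subspace tracking, memory lower bounds, Jensen's inequality, joint mixability.**

## I. Introduction

Many subspace trackers alternate between encoding a new observation and refitting the subspace to all past observations. Under Gaussian noise, the refitting objective is quadratic, and a few running sums describe it exactly [2]. Under Poisson noise, it is a sum of logarithms of linear forms, with one new term for every observation.

Wang and Chi [1] address this difficulty by moving the sum inside the logarithm. Jensen's inequality and its converse [3] then bracket the log-likelihood using only first moments. The width of the bracket is a constant $T$ per count, determined by the range $[a,b]$ of the rates, and it does not shrink as data accumulate. This paper asks how much memory is needed to replace $T$ by a smaller constant.

Compression of likelihoods has been studied from several directions. Without restrictions on the data, relative-error summaries for Poisson regression need space nearly linear in the number of samples [4], [5], while sublinear coresets exist under a complexity assumption [5]. Polynomial approximate sufficient statistics are developed in [6]. Lower bounds at sufficiently small error are known for $\ell_p$ losses [7] and the logistic loss [8]. Closest to our work are the bounds for itemset frequencies and coverage functions in [9], [10], where a small constant additive error requires space quadratic in the dimension. These results do not locate the error at which linear memory stops being sufficient, nor describe the range between linear and quadratic memory.

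We settle both questions for Poisson likelihood surrogates on worst-case streams. The constant $T$ is exactly the limit of nearly linear memory. Below it, the optimal exponent of $K$ is a step function of the gap, with values among $2,\frac32,\frac43,\ldots$. We determine this function except at its finitely many jumps. The jumps are given by a problem that does not involve $K$: how much can the expected logarithm of a sum of $r$ nonnegative variables increase when their marginals are fixed and their dependence is changed?

Several ingredients come from earlier work. The algorithm uses reservoir sampling [11], Maurey's sparsification argument [12], and sampling by magnitude classes in the spirit of [13]. The lower bound uses Marton's transportation inequality [14] and the butterfly graph, which is familiar from cell-probe lower bounds [15]. At depth one, our hard instance resembles the random matrix with an appended identity matrix in [10]. The threshold problem belongs to the theory of joint mixability [16], and two-valued sums of uniform variables are studied in [17]. To our knowledge, the matching trade-off and the optimality of $T$ are new.

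Section II formulates the problem. Section III presents the algorithm, and Section IV states the lower bounds and locates the thresholds. Examples are given in Section V, and Section VI concludes. Proofs are in the appendices.

*Notations:* Vectors are bold, and $[B]=\{1,\ldots,B\}$. Logarithms are natural, with $\log0=-\infty$. Implied constants depend only on $a$, $b$, the gap and the integer $h$. The symbol $\tilde\Theta$ also hides powers of the word length $w$ defined below.

## II. Signal Model and Problem Statement

In the model of [1], $\mathbf y_n\sim\mathrm{Pois}(\mathbf D\mathbf a_n)$, where $\mathbf D\in\mathbb R_+^{N\times K}$ and $\mathbf a_n\in\mathbb R_+^K$. The subspace update receives the pairs $(\mathbf a_n,\mathbf y_n)$, $n\le t$. As in [1, Proposition 1], we treat these pairs as arbitrary inputs.

Let $Y_i=\sum_ny_{n,i}$, and ignore channels with $Y_i=0$. Up to a constant, the negative log-likelihood of a candidate $\mathbf d$ for the $i$th row of $\mathbf D$ is $\mathbf d^\top\sum_n\mathbf a_n-Y_i\Phi_i(\mathbf d)$, where

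$$\Phi_i(\mathbf d)=\frac1{Y_i}\sum_{n:\,y_{n,i}>0}y_{n,i}\log(\mathbf d^\top\mathbf a_n).\tag{1}$$

The linear term is a single running sum, so the task is to summarize the functions $\Phi_i$.

Fix $0<a<b$. A row $\mathbf d\in\mathbb R_+^K$ is *admissible* for channel $i$ if $a\le\mathbf d^\top\mathbf a_n\le b$ whenever $y_{n,i}>0$. This is the part of the bounded-rate assumption that is used in [1, Proposition 1]. A function $S_i$ is a *surrogate with gap* $\Delta\ge0$ if:

S1) $S_i(\mathbf d)\ge\Phi_i(\mathbf d)$ for all $\mathbf d\in\mathbb R_+^K$;

S2) $S_i(\mathbf d)\le\Phi_i(\mathbf d)+\Delta$ for all admissible $\mathbf d$.

Define

$$L=\log\frac ba,\qquad m=\frac{b-a}{L},\qquad \chi(z)=\log a+\frac{z-a}{m}.$$

Thus $\chi$ is the chord of the logarithm over $[a,b]$. Proposition 1 of [1] and the remark following it show that $S_i(\mathbf d)=\log(\mathbf d^\top\sum_ny_{n,i}\mathbf a_n/Y_i)$ is a surrogate with gap

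$$T=\max_{a\le z\le b}\,[\log z-\chi(z)]=\log m-\chi(m).\tag{2}$$

An *$M$-bit summary with gap $\Delta$* consists of a randomized map from streams to $\{0,1\}^M$ and a decoder. For each stream, with probability at least $2/3$, the decoder must return surrogates with gap $\Delta$ for all channels. The decoder may see the random coins, and its computation is not charged. The final state of a streaming algorithm is a special case.

To count bits, we assume that the entries of $\mathbf a_n$ are integers at most $2^w$, that $Y_i\le2^w$, and that $2NK\le2^w$. Fixed-point inputs reduce to this case by scaling. The summary of [1] then takes $O(NKw)$ bits.

## III. A Layered Sampling Algorithm

### A. The Thresholds

An *$r$-pair* consists of random vectors $\mathbf X,\mathbf Z\in\mathbb R_+^r$ such that $X_l$ and $Z_l$ have the same law for each $l$, and $\|\mathbf X\|_1\in[a,b]$ almost surely. Its *gain* is

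$$\mathbb E\log\|\mathbf Z\|_1-\mathbb E\log\|\mathbf X\|_1.$$

Let $T_r$ be the supremum of the gain over all $r$-pairs. By scaling, $T_r$ depends on $a,b$ only through $b/a$.

Our algorithm splits each rate into $h$ parts and learns the distribution of each part separately. It discards their dependence, which costs at most $T_h$.

### B. The Algorithm

Entries are grouped by their size relative to the running mean of their coordinate. Groups of large entries need many samples, but each sample is sparse. Groups of small entries may be dense, but need few samples.

Given $h\ge1$ and $\Delta>T_h$, set

$$\tau=\min\Big\{\frac12,\frac{\Delta-T_h}{b/a+4}\Big\},\qquad\epsilon=\frac{\tau^3}{5h},\qquad Q=\Big(\frac{3wK}{\epsilon}\Big)^{1/h},$$

$$J_l=\lceil Q^l/\epsilon^3\rceil,\qquad s_l=\lceil\epsilon^{-2}(J_l\log K+\log(6Nh))\rceil.$$

For channel $i$, let $\mathbf v_1,\ldots,\mathbf v_Y$ be the sequence in which each $\mathbf a_n$ is repeated $y_{n,i}$ times.

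---

**Algorithm 1** Layered Sampling for One Channel

Initialize $\mathbf R_0=\mathbf 0$ and, for each $l\in[h]$, a reservoir with $s_l$ slots. For $n=1,\ldots,Y$:

1. Set $\mathbf R_n=\mathbf R_{n-1}+\mathbf v_n$ and $u_{n,k}=nv_{n,k}/R_{n,k}$, with $0/0=0$.
2. If $\sum_ku_{n,k}>Q^h$, call $n$ *heavy* and set all layers $\mathbf v_n^{(l)}$ to zero.
3. Otherwise, write $\mathbf v_n=\sum_{l=1}^h\mathbf v_n^{(l)}$ by placing entry $k$ in the first layer $l$ with $u_{n,k}\le Q^l$.
4. For each $l$, overwrite each slot of reservoir $l$ by $(n,\mathbf v_n^{(l)})$, independently with probability $1/n$.

---

Call $n$ *regular* if it is not heavy and $n>\epsilon Y$. The decoder resets the layers of all irregular indices to zero. Put $\bar{\mathbf v}=\mathbf R_Y/Y$ and

$$\theta(z)=\min\{z,1/\tau\},\qquad\psi(z)=\log\max\{\theta(z),\tau\},$$

$$U(P_1,\ldots,P_h)=\max\ \mathbb E\,\psi(Z_1+\cdots+Z_h),$$

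where the maximum is over all couplings with $Z_l\sim P_l$.

Given $\mathbf d$, let $\mu=\mathbf d^\top\bar{\mathbf v}$. If $\mu=0$, the decoder returns $-\infty$. Otherwise, let $\hat P_l$ be the empirical law of $\theta(\mathbf d^\top\mathbf v_n^{(l)}/\mu)$ over reservoir $l$. The decoder returns

$$S(\mathbf d)=\log\mu+U(\hat P_1,\ldots,\hat P_h)+3\tau.\tag{3}$$

**Theorem 1.** *If $\Delta>T_h$, then Algorithm 1, run on all channels, is a one-pass summary with gap $\Delta$ that uses $O(NK^{1+1/h}w^4)$ bits.*

The proof is in Appendix A. For fixed $h$, evaluating (3) is a linear program of size polynomial in $K$ and $w$. Unlike the surrogate of [1], this one need not be concave.

## IV. Lower Bounds and Threshold Analysis

Our main result shows that the exponent in Theorem 1 cannot be reduced before the gap reaches the next threshold. It is proved in Appendix B.

**Theorem 2.** *Let $h\ge1$ and $0\le\Delta<T_{h+1}$. For all $N$ and all sufficiently large $K$, every summary with gap $\Delta$ uses $\Omega(NK^{1+1/h})$ bits. This holds even for streams of length at most $NK$ with binary coefficients and binary counts.*

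The next theorem, proved in Appendix C, locates the thresholds.

**Theorem 3.** *The thresholds satisfy:*

1. *$0=T_1\le T_2\le\cdots\le T$.*
2. *$T_r<T$ if $r\le L$, and $T_r=T$ if $r\ge L+1$.*
3. *$|T_r-(1-1/r)L|\le\log r$.*

Combining the three theorems gives the memory cost of improving on [1].

**Corollary 1.** *Fix $a$, $b$ and $\Delta$.*

1. *If $\Delta<T$, then $\Omega(NK^{1+1/\lceil L\rceil})$ bits are necessary.*
2. *If $T_h<\Delta<T_{h+1}$, the optimal memory is $\tilde\Theta(NK^{1+1/h})$.*
3. *If $L$ is an integer, the interval $(T_L,T)$ is nonempty, and for $\Delta$ in this interval the optimal memory is $\tilde\Theta(NK^{1+1/L})$.*

The optimality of $T$ survives two natural weakenings of the requirements, as shown in Appendix D.

**Proposition 1.** *Let $0\le\Delta<T$.*

1. *The bound $\Omega(NK^{1+1/\lceil L\rceil})$ holds even if S1) is required only for admissible rows.*
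2. *For some $h=h(a,b,\Delta)$, there are compact convex sets $\mathcal C_K\subset\mathbb R_+^K$ for which $\Omega(NK^{1+1/h})$ bits are necessary even if S1) and S2) are required only on $\mathcal C_K$, and streams are promised to satisfy $a\le\mathbf d^\top\mathbf a_n\le b$ for all $n$ and all $\mathbf d\in\mathcal C_K$.*

*Remark:* These bounds concern uniform surrogates on worst-case streams. They do not rule out smaller memory for methods that seek only a minimizer or a stationary point, such as [18], or that exploit a correctly specified stochastic model.

## V. Examples

If $b/a\le e$, then $T_2=T$ and there is a single step. The gap $T$ costs $O(NKw)$ bits, whereas every fixed gap in $(0,T)$ costs $\tilde\Theta(NK^2)$ bits. For wider ranges, the first improvement becomes cheaper, as Table I shows.

**Table I.** Memory for a fixed gap just below $T$

| $b/a$ | $e$ | $e^2$ | $e^3$ | $e^4$ |
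|---|---|---|---|---|
| $T$ | 0.123 | 0.474 | 1.008 | 1.670 |
| Bits, up to powers of $w$ | $NK^2$ | $NK^{3/2}$ | $NK^{4/3}$ | $NK^{5/4}$ |

Many steps can occur for the same range. By part 3 of Theorem 3, if $L>h(h+1)\log(h(h+1))$, then $T_1<\cdots<T_{h+1}$. Each of the exponents $2,\frac32,\ldots,1+\frac1h$ is then optimal on an interval of gaps.

## VI. Conclusion

For uniform likelihood surrogates on worst-case streams, the gap $T$ of Wang and Chi cannot be reduced by any constant with $NK^{1+o(1)}$ bits. Smaller gaps have memory exponents of the form $1+1/h$, attained by layered sampling. We have not determined the exponent at the intermediate jumps themselves, or closed forms for the intermediate thresholds.

## Appendix A: Proof of Theorem 1

We use the Dvoretzky–Kiefer–Wolfowitz inequality in the form of [19]: the empirical distribution function of $s$ independent samples from $F$ satisfies $\mathbb P(\sup|\hat F-F|>\epsilon)\le2e^{-2s\epsilon^2}$. We write $W_1$ for the Wasserstein distance on the line, which equals the $L^1$ distance between distribution functions.

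*Memory.* Layer $l$ has at most $Q^{h+1-l}$ nonzero entries. For $l=1$, this follows from $K\le Q^h$. For $l>1$, each such entry has $u_{n,k}>Q^{l-1}$, while $\sum_ku_{n,k}\le Q^h$. Since $s_l=O(Q^lw)$ and each entry takes $O(w)$ bits, a channel uses $O(Q^{h+1}w^2)=O(K^{1+1/h}w^4)$ bits.

*Irregular indices.* If $R_{n-1,k}>0$, then $v_{n,k}/R_{n,k}\le\log(R_{n,k}/R_{n-1,k})$. Hence

$$\sum_nv_{n,k}/R_{n,k}\le1+2w\log2\le3w,$$

and $\sum_{n,k}u_{n,k}\le3wKY=\epsilon Q^hY$. At most $\epsilon Y$ indices are therefore heavy, and at most $2\epsilon Y$ are irregular. Since irregular layers have been set to zero, all layers satisfy

$$v_{n,k}^{(l)}\le Q^l\bar v_k/\epsilon.\tag{4}$$

*Uniform estimation.* If $\mathbf d^\top\bar{\mathbf v}=0$, then $S(\mathbf d)=\Phi(\mathbf d)=-\infty$. Otherwise, $S-\Phi$ is invariant under scaling of $\mathbf d$, so assume $\mathbf d^\top\bar{\mathbf v}=1$. Let $P_l$ be the law of $\theta(\mathbf d^\top\mathbf v_n^{(l)})$ for uniform $n\in[Y]$.

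Let $\mathcal N_l$ consist of all averages of $J_l$ vectors of the form $\mathbf e_k/\bar v_k$ with $\bar v_k>0$, where $\mathbf e_k$ is a standard basis vector. This set has at most $K^{J_l}$ elements and does not depend on the coins. The slots hold independent uniform indices. By a union bound, with probability at least $2/3$, we have $W_1(P_l,\hat P_l)\le\epsilon/\tau$ for all channels, all $l$ and all rows in $\mathcal N_l$. Fix such an outcome.

For a general $\mathbf d$, draw $J_l$ indices independently with probabilities $d_k\bar v_k$, and let $\tilde{\mathbf d}\in\mathcal N_l$ be the corresponding average. Fix $n$, and put $z=\mathbf d^\top\mathbf v_n^{(l)}$ and $\tilde z=\tilde{\mathbf d}^\top\mathbf v_n^{(l)}$. Then $\mathbb E\tilde z=z$, and (4) gives

$$\operatorname{Var}\tilde z\le\frac{zQ^l}{\epsilon J_l}\le\epsilon^2z.$$

It follows that $\mathbb E|\sqrt{\tilde z}-\sqrt z|\le\epsilon$. Since $\theta(z)$ is $(2/\tau)$-Lipschitz in $\sqrt z$, we obtain $\mathbb E|\theta(\tilde z)-\theta(z)|\le2\epsilon/\tau$.

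Average this bound over $[Y]$ and over the reservoir. For some $\tilde{\mathbf d}$, the two average errors total at most $4\epsilon/\tau$. Hence $W_1(P_l,\hat P_l)\le5\epsilon/\tau$ for every $\mathbf d$. As $\psi$ is $(1/\tau)$-Lipschitz, gluing couplings coordinate by coordinate yields

$$|U(\hat P)-U(P)|\le5h\epsilon/\tau^2=\tau.\tag{5}$$

*Property S1).* For $z\ge0$, we have $\log z-\tau z\le\psi(z)\le\log(z+\tau)$ and $|\psi(z)|\le\log(1/\tau)$. Couple the laws $P_l$ through a common index $n$. At regular indices, $\psi$ of the resulting sum equals $\psi(\mathbf d^\top\mathbf v_n)$. Therefore

$$\Phi(\mathbf d)\le\mathbb E\psi(\mathbf d^\top\mathbf v_n)+\tau\le U(P)+4\epsilon\log(1/\tau)+\tau\le U(P)+2\tau.$$

By (5), this is at most $S(\mathbf d)$.

*Property S2).* Suppose that $\mathbf d$ was admissible before normalization. The numbers $\mathbf d^\top\mathbf v_n$ are then at least $a/b$, and their ratios are at most $b/a$. For uniform $n$, put $X_l=\mathbf d^\top\mathbf v_n^{(l)}+\tau/h$, and add $\mathbf d^\top\mathbf v_n$ to $X_1$ when $n$ is irregular. Then $\|\mathbf X\|_1=\mathbf d^\top\mathbf v_n+\tau$ lies in a scaled copy of $[a,b]$.

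Since $X_l\ge\theta(\mathbf d^\top\mathbf v_n^{(l)})+\tau/h$, every coupling of the $P_l$, shifted by $\tau/h$ in each coordinate, is dominated by a vector with the marginals of $\mathbf X$. The definition of $T_h$ gives

$$U(P)\le\mathbb E\log\|\mathbf X\|_1+T_h\le\Phi(\mathbf d)+\tau b/a+T_h.$$

Together with (5), this shows $S(\mathbf d)\le\Phi(\mathbf d)+T_h+(b/a+4)\tau\le\Phi(\mathbf d)+\Delta$. □

## Appendix B: Proof of Theorem 2

We encode permutations on the edges of a butterfly graph as a stream. A short summary must confuse two labelings that are related in a prescribed way on most of one subtree. A row supported on that subtree then sees $\mathbf X$ in one stream and approximately $\mathbf Z$ in the other.

We use the following inequality, where $H$ denotes entropy in nats.

**Lemma 1** (Marton [14])**.** *Let $G$ be a finite set. Any law $P$ on $G^n$ can be coupled with the uniform law so that the expected fraction of differing coordinates is at most $\sqrt{(n\log|G|-H(P))/(2n)}$.*

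Throughout this appendix, $r=h+1$, and the coordinates of a pair are indexed by $0,\ldots,h$.

**Lemma 2.** *If $0\le\Delta<T_r$, there are a finite set $\Omega$, functions $f_l:\Omega\to(0,\infty)$ and permutations $\pi_l$ of $\Omega$, with $\pi_0$ the identity, such that $X_l=f_l(\xi)$ and $Z_l=f_l(\pi_l\xi)$, for uniform $\xi\in\Omega$, form an $r$-pair with gain greater than $\Delta$.*

*Proof.* Take an $r$-pair with gain greater than $\Delta$. All its entries lie in $[0,b]$. Apply the map

$$x\mapsto(1-\zeta)x+\zeta\frac{a+b}{2r}$$

to every entry, and round up to a multiple of $\zeta(b-a)/(2r)$. The marginals remain equal, sums in $[a,b]$ remain in $[a,b]$, and the entries take finitely many positive values. By concavity, the new value of $\mathbb E\log\|\mathbf Z\|_1$ is at least $(1-\zeta)$ times the old value plus $\zeta\log\frac{a+b}2$. The value of $\mathbb E\log\|\mathbf X\|_1$ changes by $O(\zeta)$. The gain thus exceeds $\Delta$ for small $\zeta>0$.

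The pairs of probability vectors on these two finite supports with equal marginals form a rational polytope. The gain is linear on it, so it is maximized at a rational vertex. Let $|\Omega|$ be a common denominator. Both vectors are then functions of a uniform $\xi\in\Omega$, and equality of the $l$th marginals supplies $\pi_l$. Reindexing $\mathbf Z$ makes $\pi_0$ the identity. □

*The graph.* Put $q=|\Omega|$ and $B=\lfloor(K/(rq))^{1/h}\rfloor$. Let $G$ be the permutation group of $\Omega$. The graph has layers $0,\ldots,h$, each a copy of $[B]^h$. An edge goes from layer $l-1$ to layer $l$ whenever the two strings agree outside position $l$. These edges form a set $E_l$ of size $B^{h+1}$.

Nodes in layers $0$ and $h$ are called sources and sinks. The unique path from a source $c$ to a sink $j$ visits $(j_1,\ldots,j_l,c_{l+1},\ldots,c_h)$ in layer $l$. The paths from $c$ form a complete $B$-ary tree $\mathcal T_c$. Its edges in $E_l$ form a set $E_l(c)$ of size $B^l$, which depends only on $(c_l,\ldots,c_h)$. These $B^{h+1-l}$ distinct sets partition $E_l$.

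A *labeling* $g$ assigns an element $g_e\in G$ to each edge. Given labelings $g,g'$ and a node $v$ of $\mathcal T_c$ reached along $e_1,\ldots,e_l$, write

$$\gamma_v=g_{e_1}\cdots g_{e_l},\qquad\gamma'_v=g'_{e_1}\cdots g'_{e_l}.$$

Call $v$ *aligned* if $\gamma_v=\pi_l\gamma'_v$. The root is always aligned. Call a sink *good* if every node on its path from $c$ is aligned.

**Lemma 3.** *Suppose that $\mathcal S$ contains at least a fraction $\exp(-\eta B^{h+1})$ of all labelings. Then there are $g,g'\in\mathcal S$ and a source $c$ for which all but at most a fraction $\sqrt{2h\eta}$ of the sinks are good.*

*Proof.* For $g$ uniform on $\mathcal S$, define

$$D_l(c)=B^l\log|G|-H\big(g_{E_l(c)}\mid g_{E_1},\ldots,g_{E_{l-1}}\big).$$

Subadditivity of entropy within each $E_l$, followed by the chain rule, gives

$$\frac1{B^h}\sum_c\sum_{l=1}^h\frac{D_l(c)}{B^l}\le\frac{hB^{h+1}\log|G|-H(g)}{B^{h+1}}\le\eta.$$

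Fix $c$ with $\sum_lD_l(c)/B^l\le\eta$.

We couple two uniform elements $g,g'$ of $\mathcal S$ one layer at a time. Suppose both have been drawn on $E_1,\ldots,E_{l-1}$. Draw $\sigma$ uniformly from $G^{E_l(c)}$, and for each edge $e=(u,v)\in E_l(c)$ put

$$\sigma'_e=(\gamma'_u)^{-1}\pi_l^{-1}\gamma_u\sigma_e.$$

Given the past, $\sigma'$ is also uniform. Use Lemma 1 to couple $\sigma$ with the conditional law of $g_{E_l(c)}$ given the earlier layers of $g$. Do the same for $\sigma'$ and $g'$. Complete both labelings on $E_l$ according to their own conditional laws. Each labeling is then uniform on $\mathcal S$.

If $g_e=\sigma_e$ and $g'_e=\sigma'_e$, then $v$ is aligned. By Lemma 1 and Jensen's inequality, the expected fraction of unaligned nodes at depth $l$ is at most $\sqrt{2D_l(c)/B^l}$. The path to a uniform sink visits a uniform node at each depth. Hence the expected fraction of sinks that are not good is at most

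$$\sum_{l=1}^h\sqrt{2D_l(c)/B^l}\le\sqrt{2h\eta}.$$

Some outcome meets this bound. □

*The streams.* Index $rqB^h\le K$ coordinates by pairs consisting of a node and an element of $\Omega$. Any remaining coordinates are zero.

Given $g$, a sink $j$ and $\omega\in\Omega$, define a binary vector $\mathbf a^g_{j,\omega}$ as follows. For every node $v$ with a path $e_{l+1},\ldots,e_h$ to $j$, including $v=j$, place a one in coordinate

$$(v,\ g_{e_{l+1}}\cdots g_{e_h}\omega).$$

All other entries are zero. Let $\Phi^g(\mathbf d)$ be the average of $\log(\mathbf d^\top\mathbf a^g_{j,\omega})$ over $(j,\omega)$.

Given $N$ labelings, form a stream of $N$ blocks. Block $i$ lists the $qB^h$ vectors of the $i$th labeling, with count one in channel $i$ and zero in the other channels. The stream has length at most $NK$, and $\Phi_i=\Phi^g$ when the $i$th labeling is $g$.

*Proof of Theorem 2.* Consider an $M$-bit summary with gap $\Delta$. Fix its coins so that it succeeds on at least $2/3$ of the $N$-tuples of labelings. Some message is then shared by successful tuples that make up at least a fraction $2^{-M-1}$ of all tuples.

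This set lies in the product of its $N$ projections. One projection $\mathcal S$ therefore satisfies the hypothesis of Lemma 3 with

$$\eta=\frac{(M+1)\log2}{NB^{h+1}}.$$

A single function $S$ is a surrogate for all $\Phi^g$ with $g\in\mathcal S$. Take $g,g',c$ from Lemma 3. Define a row by

$$d(v,\omega)=f_l(\gamma_v\omega)\quad\text{for }v\in\mathcal T_c\text{ at depth }l,\tag{6}$$

with zeros elsewhere.

The nodes of $\mathcal T_c$ that reach $j$ are exactly the nodes $v_0,\ldots,v_h$ of the path from $c$ to $j$. Consequently,

$$\mathbf d^\top\mathbf a^g_{j,\omega}=\sum_{l=0}^hf_l(\gamma_j\omega),\qquad
\mathbf d^\top\mathbf a^{g'}_{j,\omega}=\sum_{l=0}^hf_l\big(\gamma_{v_l}(\gamma'_{v_l})^{-1}\gamma'_j\omega\big).\tag{7}$$

For uniform $\omega$, the first sum has the law of $\|\mathbf X\|_1$ at every sink. In particular, $\mathbf d$ is admissible for $g$. At a good sink, the second sum has the law of $\|\mathbf Z\|_1$.

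Write the gain as $\Delta+\delta$ with $\delta>0$, and put $C=\log(\max_{l,\xi}f_l(\xi)/\min_{l,\xi}f_l(\xi))$. The logarithms of any two sums of $r$ such values differ by at most $C$. Thus

$$\Phi^{g'}(\mathbf d)-\Phi^g(\mathbf d)\ge\Delta+\delta-C\sqrt{2h\eta}.\tag{8}$$

On the other hand, S1) and S2) give $\Phi^{g'}(\mathbf d)\le S(\mathbf d)\le\Phi^g(\mathbf d)+\Delta$. It follows that

$$M+1\ge\frac{\delta^2}{2hC^2\log2}\,NB^{h+1}.$$

Since $q$, $\delta$ and $C$ do not depend on $N$ or $K$, the theorem follows. □

## Appendix C: Proof of Theorem 3

We first construct a pair that attains the gain $T$.

**Lemma 4.** *If $h\ge L$ is an integer, there is an $(h+1)$-pair with $\|\mathbf Z\|_1=m$ and $\|\mathbf X\|_1\in\{a,b\}$ almost surely.*

*Proof.* Scale so that $m=1$. Then $b-a=L$ and $a=L/(e^L-1)$. Define

$$\rho=\frac L{1-a}>1,\qquad\alpha=\max\{0,1-h/\rho\},\qquad\beta=\alpha+\min\{\rho,h\}.$$

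We have $\alpha<1<\beta<h+1$ and $(\beta-\alpha)/(1-\alpha)=\rho$. Either $\alpha=0$ and $\beta\le h$, or $\alpha>0$ and $\beta=h+\alpha$.

The number $1/\rho=1/L-1/(e^L-1)$ is the mean of the density proportional to $e^{-Lx}$ on $[0,1]$, so it decreases with $L$. For $h\ge2$, we have $e^h-1\ge h(h+1)$, and therefore $1/\rho\ge1/(h+1)$. Hence

$$\alpha\le\frac1{h+1}\quad\text{if }h\ge2.\tag{9}$$

It suffices to find two random vectors in $[0,1]^{h+1}$ with equal marginals, one with sum $1$ and the other with sum in $\{\alpha,\beta\}$. Indeed, $\lambda=L/(\beta-\alpha)$ is at most $1$, and the entrywise map

$$x\mapsto\lambda x+\frac{1-\lambda}{h+1}\tag{10}$$

sends the sums $\alpha,1,\beta$ to $a,1,b$.

A *list* is a sequence of at most $h+1$ numbers in $[0,1]$. A *trade* consists of two finite measures on lists, not both zero, such that:

- the first is carried by lists with sum $1$;
- the second is carried by lists with sum $\alpha$ or $\beta$;
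- both induce the same measure on nonzero entries, counted with multiplicity.

Its *surplus* is the total mass of the first measure minus that of the second. A trade with zero surplus gives the required vectors: normalize the measures, pad the lists with zeros, and permute the entries uniformly. Trades are closed under convex combinations. It is therefore enough to find one trade with nonnegative surplus and one with nonpositive surplus. Below, each measure is the expected counting measure of a random collection of lists.

*Nonnegative surplus.* Let $u$ be uniform on $[0,1)$. Then $v=(\beta-u)\bmod1$ is also uniform, and $\beta-u-v$ is an integer in $\{0,\ldots,h\}$.

If this integer equals $h$, then almost surely $u+v=\alpha$, and we put $(u,v)$ on the second side. Otherwise, we put there the list $(u,v)$ extended by $\beta-u-v$ ones. On the first side, put $(u,1-u)$ and one singleton $(1)$ for each appended one.

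This is a trade whose surplus is the expected number of appended ones. For $h=1$, the surplus is zero and the proof is complete.

*Nonpositive surplus.* Let $h\ge2$. If $\alpha=0$, put the empty list on the second side and nothing on the first. Now suppose $\alpha>0$, and set

$$k=\Big\lfloor\frac{1-\alpha}{h\alpha}\Big\rfloor,\qquad p=k(h-1)+2.$$

By (9), $k\ge1$. Let $u$ be uniform on $[0,\alpha)$, let $v=(1-u)\bmod\alpha$, and define the integer $J=(1-u-v)/\alpha-k$. The definition of $k$ gives

$$0\le kh-1-k<J<(k+1)h.$$

In particular, $J+2\le(k+2)h\le ph$. Distribute $u$, $v$ and $J$ copies of $\alpha$ among $p$ bins, with at most $h$ items in each. The bin totals $z_1,\ldots,z_p$ sum to $1-k\alpha$.

Split $\{2,\ldots,p-1\}$ into groups $I_1,\ldots,I_k$ of size $h-1$, and define

$$x_0=z_1,\qquad x_s=x_{s-1}+\alpha+\sum_{e\in I_s}z_e.$$

This sequence increases to $x_k=1-z_p$, so it lies in $[0,1]$.

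On the first side, put:

- for each bin $e$, its items together with $1-z_e$;
- the lists $(x_s,1-x_s)$ for $1\le s<k$.

On the second side, put:

- for each $s\in[k]$, the list $\big(1-x_{s-1},\,x_s,\,(1-z_e)_{e\in I_s}\big)$, whose sum is $h+\alpha=\beta$;
- $J$ singletons $(\alpha)$ and the list $(u,\alpha-u)$.

The entries on the two sides coincide, except that $v$ is replaced by $\alpha-u$, which has the same law. This is therefore a trade. The first side has mass $p+k-1=kh+1$, and the second has mass $k+\mathbb EJ+1=1/\alpha$. The surplus $kh+1-1/\alpha$ is nonpositive by the choice of $k$. □

*Proof of part 1.* Clearly $T_1=0$, and appending a zero coordinate proves monotonicity. For any pair, let $z=\mathbb E\|\mathbf X\|_1=\mathbb E\|\mathbf Z\|_1$. Then

$$\mathbb E\log\|\mathbf Z\|_1\le\log z,\qquad\mathbb E\log\|\mathbf X\|_1\ge\chi(z).\tag{11}$$

Hence the gain is at most $T$.

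*Proof of part 2.* The pair in Lemma 4 has gain $\log m-\chi(m)=T$. Thus $T_r=T$ for $r\ge L+1$.

For the other assertion, the laws of $r$-pairs form a weakly compact set, and the gain is upper semicontinuous on it. The supremum is therefore attained. If $T_r=T$, equality in (2) and (11) forces $\|\mathbf Z\|_1=m$ and $\|\mathbf X\|_1\in\{a,b\}$ almost surely. The value $b$ has positive probability because $m>a$. Each $Z_l$, and hence each $X_l$, is at most $m$. Therefore $r\ge b/m>L$.

*Proof of part 3.* Let all entries of $\mathbf X$ equal $b/r$ with probability $1/r$, and $a/r$ otherwise. Let $\mathbf Z$ have one uniformly placed entry $b/r$, with all other entries $a/r$. Since $\|\mathbf Z\|_1\ge b/r$, the gain is at least $(1-1/r)L-\log r$.

For an arbitrary pair, let $V=\max\{a,\max_lZ_l\}$. Then $V\le b$ and $\|\mathbf Z\|_1\le rV$. For $x\ge a$, a union bound gives $\mathbb P(V>x)\le r\,\mathbb P(\|\mathbf X\|_1>x)$. The gain is thus at most

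$$\log r+\int_a^b\big[\mathbb P(V>x)-\mathbb P(\|\mathbf X\|_1>x)\big]\frac{dx}x\le\log r+(1-1/r)L.\qquad□$$

## Appendix D: Proof of Proposition 1

*Part 1.* Let $h=\lceil L\rceil$. The pair in Lemma 4 has two further properties:

- $\|\mathbf Z\|_1\in[a,b]$;
- for each $l\le h$, the sums of the first $l$ entries of $\mathbf X$ and of $\mathbf Z$ lie in a common interval of length $b-a$.

The second property holds because these sums lie in $[0,\beta-\alpha]$ before (10) is applied. Both properties survive the proof of Lemma 2, where the interval length becomes at most $(1-\zeta/2)(b-a)$.

Follow the proof of Theorem 2 with this pair, but set the row (6) to zero at every unaligned node and its descendants. Rates at good sinks are unchanged and lie in $[a,b]$ for both labelings.

Consider any other sink $j$, with first unaligned node at depth $l$. By (7), the rates $s,s'$ at $(j,\omega)$ under $g,g'$ are now sums of the first $l$ entries of realizations of $\mathbf X$ and $\mathbf Z$. Hence $s,s'\le b$ and $|s-s'|\le b-a$. Set

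$$d(j,\omega)=\max\{0,\,a-\min\{s,s'\}\}.$$

In either labeling, this coordinate affects only the rate indexed by $(j,\omega)$, and it moves both rates into $[a,b]$.

The resulting row is admissible for both labelings. Each good sink contributes $\Delta+\delta\le L$ to the average defining $\Phi^{g'}-\Phi^g$, and each other sink contributes at least $-L$. Thus (8) holds with $C=2L$, and the rest of the proof is unchanged.

*Part 2.* Choose integers $0<k<r$ such that $z=a+k(b-a)/r$ satisfies $\log z-\chi(z)>\Delta$. Let all entries of $\mathbf X$ equal $b/r$ with probability $k/r$, and $a/r$ otherwise. Let $\mathbf Z$ have $k$ uniformly placed entries $b/r$, with all other entries $a/r$. This pair has gain $\log z-\chi(z)$ and already has the finite rational form of Lemma 2.

Apply Appendix B with $h=r-1$, and let $\mathcal C_K$ be the convex hull of the rows (6) over all sources and labelings. By (7), the product of any such row with any coefficient vector in the construction is a sum of $r$ numbers from $\{a/r,b/r\}$. The promise therefore holds throughout $\mathcal C_K$, and the proof uses only rows in this set. □
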